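# THE PRICE OF A CARDINALITY BUDGET IN DENOISING WITH GREEDY-LIKE PURSUITS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An oracle that denoises with the best $K$ atoms of a dictionary pays exactly once for the part of the signal that these atoms miss. We ask what additional error is needed to do the same without an oracle, using at most $L$ atoms. For $L=K$ it is infinite. For $L>K$ it is asymptotically $2\sigma^2\frac{KL}{L-K}\log\frac nK$, for every dictionary of $n$ atoms with bounded redundancy and a sufficiently small restricted isometry constant. Greedy-like pursuits attain this value once their output is soft-thresholded. For highly redundant random dictionaries the price is smaller. We find it exactly, show that it has a phase transition, and show that no nearly isometric dictionary of the same size does better.

## 1. INTRODUCTION

Consider the recovery of a signal $y_0\in\mathbb R^m$ from $y=y_0+e$, where $e$ is white Gaussian noise of variance $\sigma^2$. Let $D\in\mathbb R^{m\times n}$ be a dictionary of rank $m$ with unit-norm atoms $d_i$. We assume nothing about $y_0$, and measure its mismatch with the $K$-sparse model by

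$$M_K(y_0)=\min_{\|z\|_0\le K}\|y_0-Dz\|^2 .$$

An oracle that knows the best support has mean squared error $M_K(y_0)+K\sigma^2$. Giryes and Elad [1] compared such an oracle, in the signal domain, with Compressive Sampling Matching Pursuit (CoSaMP) [2], Subspace Pursuit (SP) [3] and Iterative Hard Thresholding (IHT) [4]. Their bound multiplies the noise term by a logarithm, which is unavoidable. It also multiplies the mismatch by a constant, and this is the main loss when the signal fits the model poorly. The same paper introduces stagewise algorithms, StSP and StCoSaMP, whose cardinality is free to pass $K$.

This raises a question: *how many spare atoms remove the loss in the mismatch, and what does each of them save?* Define the regret of an estimator by

$$R(\hat x)=\sup_{y_0\in\mathbb R^m}\Big\{E\|D\hat x-y_0\|^2-M_K(y_0)\Big\}.$$

Let $R^*$ be its infimum over all estimators with at most $L$ non-zeros, and put $\rho=K/L$. We show that $R^*=\infty$ for $L=K$. For $L>K$, and for every nearly isometric dictionary with $n=O(m)$, we prove

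$$R^*\sim\frac{2\sigma^2K\log(n/K)}{1-\rho}.\tag{1.1}$$

Thus a single spare atom gives a regret of about $2\sigma^2K(K+1)\log(n/K)$, and $K$ spare atoms give $4\sigma^2K\log(n/K)$. For random dictionaries, whose redundancy may be polynomially large, we prove

$$R^*\sim2\sigma^2K\max\left\{\frac{\log(m/K)}{1-\rho},\ \frac{2\log(n/K)}{1+\sqrt{1-\rho}}\right\}.\tag{1.2}$$

The right side of (1.2) is also a lower bound for every nearly isometric dictionary. Both values are attained by a greedy-like pursuit followed by a scalar shrinkage.

Section 2 recalls the algorithms and related results. Section 3 gives the denoising guarantees, and Section 4 the lower bounds. Section 5 treats random dictionaries, Section 6 treats unknown $K$, and Section 7 concludes.

## 2. BACKGROUND

From here on $\sigma=1$. In general, thresholds scale with $\sigma$ and regrets with $\sigma^2$. The letters $c,C$ denote positive constants that may change from line to line, and are absolute unless stated otherwise. We write $v_S$ for $v$ zeroed outside $S$, and $\|v\|_{(k)}=\max_{|S|\le k}\|v_S\|$.

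The Restricted Isometry Property (RIP) constant $\delta_k$ is the least number such that $\big|\|Dv\|^2-\|v\|^2\big|\le\delta_k\|v\|^2$ for all $k$-sparse $v$. We assume $4L\le m$, and set $\delta=\delta_{4L}$ and $G=D^TD$. Then

$$\|((I-G)v)_S\|\le\delta\|v\|\quad\text{if }|S\cup\operatorname{supp}v|\le4L.\tag{2.1}$$

Asymptotic statements concern sequences of problems with

$$m/K\to\infty,\qquad K<L=O(K),\qquad\delta=o(1-\rho).\tag{2.2}$$

Let $\lambda_N=\sqrt{2\log(N/K)}$ and $\lambda=\lambda_n$. The entries of $g=D^Te$ are standard normal, and $E(|g_i|-\lambda)_+^2\le e^{-\lambda^2/2}$. Hence $\zeta=\|(|g|-\lambda)_+\|$ satisfies

$$\|g\|_{(k)}\le\sqrt k\,\lambda+\zeta,\qquad E\zeta^2\le K.\tag{2.3}$$

SP and CoSaMP start from zero and an empty support. An iteration with cardinality $k$ updates an estimate $x'$ with support $S'$ as follows.

1. Compute $q=D^T(y-Dx')$. Form $U$ by adding to $S'$ the indices of the $k$ (SP) or $2k$ (CoSaMP) largest entries of $q$.
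2. Compute $x^p=D_U^\dagger y$, and let $S\subseteq U$ index its $k$ largest entries.
3. Return $D_S^\dagger y$ (SP) or $x^p_S$ (CoSaMP).

Here "largest" refers to magnitude, and vectors are padded with zeros. We run SP and CoSaMP with $k=L$. StSP and StCoSaMP use $k=\ell$ at iteration $\ell$. IHT iterates $x\leftarrow[x+D^T(y-Dx)]_L$, where $[\cdot]_L$ keeps the $L$ largest entries. A *pursuit output* is the $L$-th iterate of SP, CoSaMP, StSP or StCoSaMP, or a measurably chosen limit point of IHT.

Three lines of earlier work are close to ours.

- For exactly sparse signals the minimax risk is asymptotically $K\lambda^2$, in orthonormal [5] and Gaussian [6, 7] designs. We borrow the independent-block prior used in this literature.
- Bounds with factor one on the mismatch are known for exponential weighting [8] and for the Lasso and Slope [9], with no prescribed cardinality. Estimators confined to a non-convex model are suboptimal [10], whereas mixing two elements of the model suffices [11, 12]. For our problem this points to $2K$ atoms and an exhaustive search.
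- Thresholding algorithms with an enlarged cardinality can match the best $K$-sparse residual [13, 14]. Liu and Barber [14] found the sharp conditions for this in iterative thresholding, and showed that shrinking the retained entries helps. Lemma 3.3 below is a relative of their relative-concavity inequality.

To our knowledge, the dependence of $R^*$ on $L$ and on the dictionary has not been determined before.

## 3. DENOISING GUARANTEES

For $0\le\mu\le\nu$ let $\psi(t)=\max(\mu,\nu^2/|t|)$, and define the entrywise shrinkage

$$\eta_{\nu,\mu}(t)=\begin{cases}0,&|t|\le\nu,\\ \operatorname{sign}(t)\,(|t|-\psi(t)),&|t|>\nu.\end{cases}$$

Thus $\eta_{0,0}$ is the identity, $\eta_{\lambda,\lambda}$ is soft thresholding, and $\eta_{\lambda,0}$ is the non-negative garrote [15]. Each such $\eta$ is odd and 2-Lipschitz, and maps $[\nu,\infty)$ increasingly onto $[0,\infty)$. Moreover,

$$|t-\eta(t)|\le\nu\ \text{ for all }t,\qquad t^2-\eta(t)^2\ge\nu^2\ \text{ for }t\ge\nu.\tag{3.1}$$

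**Theorem 3.1** *If $K<L$ and $\delta\le c(1-\rho)$, every pursuit output $x$ satisfies*

$$R(x)\le\frac{L(\lambda+2)^2}{1-\rho-C\delta},\qquad R(\eta_{\lambda,\lambda}(x))\le\frac{(K+C\delta L)(\lambda+2)^2}{1-\rho-C\delta}.$$

The proof uses two deterministic lemmas. The first shows that a pursuit output is a slightly perturbed hard thresholding. Its proof tracks coefficients in order of magnitude, as in [16].

**Lemma 3.2** *Let $\delta\le c$ and let $z$ be $K$-sparse, with $K<L$. Put $a=D^T(y-Dz)$, $A=\|a\|_{(L)}$ and $u=z+a$. For every pursuit output $x$ there are a vector $\tilde u=u+p$ and a set $S\supseteq\operatorname{supp}x$, indexing $L$ largest entries of $\tilde u$, such that*

$$\|p\|_{(L)}+\|x-\tilde u_S\|\le C\delta A,\qquad\|\tilde u_S-z\|\le CA.\tag{3.2}$$

*Proof:* We begin with two observations. Suppose that $S$ indexes $k\le L$ largest entries of $\tilde u=u+p$, and that $|J|\le k$. Then $\|\tilde u_{J\setminus S}\|\le\|\tilde u_{S\setminus J}\|$, so $\|z_{J\setminus S}\|\le\|z_{S\setminus J}\|+2\|a+p\|_{(L)}$. Including the entries outside $J\cup S$ gives

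$$\|z_{S^c}\|\le\|z_{J^c}\|+2\|a+p\|_{(L)}.\tag{3.3}$$

For $k=L$ and $J=\operatorname{supp}z$ this yields $\|\tilde u_S-z\|\le3\|a+p\|_{(L)}$. So the second bound in (3.2) follows from the first.

Next, let $x^*=D_V^\dagger y$ with $|V|\le3L$. The normal equations read $x^*-u_V=((I-G)(x^*-z))_V$. By (2.1) and $\delta\le1/2$,

$$\|x^*-u_V\|\le\delta\|x^*-z\|,\qquad\|x^*-z\|\le4(\|z_{V^c}\|+A).\tag{3.4}$$

*One iteration.* Consider an iteration with cardinality $k\le L$ that takes $x'$ to $x$, and put $\Gamma=\|x'-z\|+A$. Since $U\supseteq S'$, (3.4) gives $\|x^p-u_U\|\le4\delta\Gamma$. Also $q=u-x'+(I-G)(x'-z)$, so $\|(q-u)_{S'^c}\|_{(L)}\le\delta\Gamma$.

Let $t=\max_{i\notin U}|q_i|$. If $t>0$, then $U\setminus S'$ contains $k$ indices with $|q_i|\ge t$. For CoSaMP this holds because $|S'|\le k$, and for SP because $q$ vanishes on $S'$. On these indices the vector $(t-|x^p|)_+$ has norm at most $5\delta\Gamma$. The same bound then holds on $S$, which carries the $k$ largest entries of $x^p$. For $t=0$ that bound is trivial.

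Define $\tilde u$ as $q$ outside $U$ and as $x^p$ on $U$, except that magnitudes below $t$ on $S$ are raised to $t$. Then $S$ indexes $k$ largest entries of $\tilde u$, and

$$\|p\|_{(L)}\le10\delta\Gamma,\qquad\|x-\tilde u_S\|\le C\delta\Gamma,\qquad\|x-z\|\le5(\|z_{S^c}\|+A).\tag{3.5}$$

The middle bound is immediate for CoSaMP. For SP it follows from (3.4) with $V=S$, since (3.3) with $J=S'$ gives $\|z_{S^c}\|\le C\Gamma$. The last bound follows from (3.4), with $V=S$ for SP and $V=U$ for CoSaMP.

*Induction.* Order the indices so that $|z_1|\ge|z_2|\ge\cdots$, and let $t_\ell=\|z_{\{i>\ell\}}\|+A$. We claim that the support after iteration $\ell\le L$ satisfies $\|z_{S^c}\|\le3t_\ell$. This is clear for $\ell=0$.

If it holds for $\ell-1$, then (3.5) shows that at iteration $\ell$

$$\Gamma\le21t_{\ell-1}\le21(|z_\ell|+t_\ell).$$

If $S\supseteq\{1,\dots,\ell\}$, the claim holds. Otherwise, since $|S|\ge\ell$, some $i\le\ell$ lies outside $S$ and some $j>\ell$ lies in $S$. From $|\tilde u_i|\le|\tilde u_j|$ we get $|z_\ell|\le2t_\ell+20\delta\Gamma$. For small $\delta$ it follows that $\Gamma\le126t_\ell$. Then (3.3) with $J=\{1,\dots,\ell\}$ gives $\|z_{S^c}\|\le2t_\ell+20\delta\Gamma\le3t_\ell$, as claimed.

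At iteration $L$ we therefore have $\Gamma\le21t_{L-1}=21A$, and (3.5) gives (3.2).

*IHT.* Here $x^\ell=[u+p^\ell]_L$ with $p^\ell=(I-G)(x^{\ell-1}-z)$. Thus $\|x^\ell-z\|\le3A+3\delta\|x^{\ell-1}-z\|$, and $\limsup\|x^\ell-z\|\le6A$. Take a subsequence tending to $x$, along which $S$ is constant and $p^\ell$ converges. Its limit satisfies (3.2). □

From now on $z$ attains $M_K(y_0)$, and $T\supseteq\operatorname{supp}z$ has size $K$. Put $h=D^T(y_0-Dz)$, so that $h_T=0$ and $a=h+g$. For $\hat x=\eta_{\nu,\mu}(x)$ and $v=\hat x-z$, the excess error is

$$\Delta=\|D\hat x-y_0\|^2-M_K(y_0)=\|Dv\|^2-2\langle h,v\rangle.$$

With $S$ and $\tilde u$ from Lemma 3.2, define

$$W=\|g\|_{(L)}+\sqrt L\,\nu,\qquad\xi^2=\sum_{i\in S\setminus T,\ |\tilde u_i|>\nu}\big(|g_i|-\psi(\tilde u_i)\big)_+^2 .$$

The quantity $\xi$ measures the selected noise that the shrinkage fails to remove.

**Lemma 3.3** *If $\delta\le c$, there is $\tau\ge\nu$ such that $B=\sqrt L\,\eta(\tau)$ satisfies $A\le2(B+W)$ and*

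$$\Delta\le(\sqrt K\tau+\|g_T\|)^2-B^2+2B\xi+C\delta(B^2+W^2).\tag{3.6}$$

*Proof:* Let $j=|T\setminus S|$, so that $|S\setminus T|=L-K+j$. For $i\in S\setminus T$ put $b_i=|\eta(\tilde u_i)|$. Choose $\tau\ge\nu$ so that $\eta(\tau)^2$ is the mean of the $b_i^2$. Some $i\in S\setminus T$ has $|\tilde u_i|\le\tau$, and hence so does every $i\notin S$.

The set $S\setminus T$ carries the largest entries of $\tilde u_{T^c}$, and their root mean square is at most $\eta(\tau)+\nu$. Thus $\|\tilde u_{T^c}\|_{(L)}\le B+\sqrt L\nu$. Since $a_T=g_T$, we get $A\le B+W+C\delta A$, which proves the first claim.

Let $\tilde v=\eta(\tilde u)_S-z$. By (3.2), $\|v-\tilde v\|\le C\delta A$, and both $\|\tilde v\|$ and $\|h\|_{(2L)}$ are at most $C(A+W)$. The RIP therefore gives

$$\Delta\le\sum_i(\tilde v_i^2-2h_i\tilde v_i)+C\delta(B^2+W^2).$$

On $T$ we have $h_i=0$. Also $|\tilde v_i|\le\nu+|g_i+p_i|$ on $T\cap S$, and $|\tilde v_i|\le\tau+|g_i+p_i|$ on $T\setminus S$. On $S\setminus T$ we have $h_i=\tilde u_i-g_i-p_i$. There the summand vanishes if $b_i=0$, and otherwise it is at most

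$$-b_i^2+2b_i\big(|g_i|-\psi(\tilde u_i)\big)+2b_i|p_i|.$$

Put $\Omega^2=(K-j)\nu^2+j\tau^2$, so that $\Omega\le\sqrt K\tau\le B+W$. Summing, and absorbing the terms that contain $p$, we obtain

$$\Delta\le(\Omega+\|g_T\|)^2-(L-K+j)\eta(\tau)^2+2B\xi+C\delta(B^2+W^2).$$

By (3.1) the right side is non-decreasing in $j$ for fixed $\tau$. Setting $j=K$ gives (3.6). □

*Proof of Theorem 3.1:* Put $H=\sqrt K\nu+\|g_T\|$. By (3.1), $\sqrt K\tau+\|g_T\|\le\sqrt\rho B+H$. Maximizing (3.6) over $B$ gives

$$\Delta\le H^2+\frac{(\sqrt\rho H+\xi)^2}{1-\rho-C\delta}+C\delta W^2\le\frac{(H+\xi)^2}{1-\rho-C\delta}+C\delta W^2.$$

For the identity, $H+\xi\le\sqrt L\lambda+\|g_T\|+\zeta$. For soft thresholding, $H+\xi\le\sqrt K\lambda+\|g_T\|+\zeta$. Now take expectations, using (2.3) and $E\|g_T\|^2=K$. □

We record one more consequence of Lemma 3.3. Since $\|g_T\|,\xi\le W$, for $\rho\le\rho_0<1$ and $\delta\le c(1-\rho_0)$ we have

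$$\Delta\le-c'(A^2+B^2)+C'W^2,\tag{3.7}$$

where $c',C'>0$ depend only on $\rho_0$.

## 4. LOWER BOUNDS

We first show that a spare atom is necessary, by a non-convexity argument in the spirit of [10].

**Proposition 4.1** *If $L=K$ and $\delta<1$, then $R^*=\infty$.*

*Proof:* The closed cone $\Sigma=\{Dz:\|z\|_0\le K\}$ is not convex, since it does not contain a sum of $K+1$ distinct atoms. By the Bunt–Motzkin theorem, every closed non-convex set in $\mathbb R^m$ admits a point with two nearest points. Let $y_*$ have nearest points $p_1\ne p_2$ in $\Sigma$, and put $y_0^\pm=ty_*\pm(p_1-p_2)$ for $t>0$. For every $q\in\Sigma$, expanding the squares gives

$$\|y_0^+-q\|^2+\|y_0^--q\|^2-\|y_0^+-tp_1\|^2-\|y_0^--tp_2\|^2\ge2t\|p_1-p_2\|^2.$$

So the two excess errors, which are non-negative, have a sum of at least $2t\|p_1-p_2\|^2$. The overlap of the two densities of $y$ is positive and independent of $t$. Let $t\to\infty$. □

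For $L>K$ the geometry of the dictionary enters. Define

$$N=\max_{\|D^Tf\|_\infty\le1}\#\{i:|\langle d_i,f\rangle|=1\}.$$

This is the largest number of signed atoms on a facet of their convex hull. The constraint set is a bounded polytope in $\mathbb R^m$, and at a vertex at least $m$ constraints are active. Thus $m\le N\le n$.

**Theorem 4.2** *Under (2.2),*

$$R^*\ge(1-o(1))\,K\max\left\{\frac{\lambda_N^2}{1-\rho},\ \frac{2\lambda^2}{1+\sqrt{1-\rho}}\right\}.$$

*Proof:* We hide $K$ spikes in a background that is either flat or Gaussian. Let $f$ attain $N$, and change the signs of atoms so that the $N$ inner products equal $1$. Take $K$ disjoint blocks of $Q$ indices. In this proof $T$ consists of one uniformly random index from each block. Let

$$y_0=bf+w+tD\mathbf 1_T,\qquad w\sim\mathcal N(0,(\theta-1)I),$$

with all choices independent. Fix $\varepsilon\in(0,1)$ and consider two settings.

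- *Flat:* the blocks lie among the $N$ atoms, $Q=\lfloor N/K\rfloor$, $\theta=1$, $t=(1-\varepsilon)\lambda_N$ and $b=\rho t/(1-\rho)$.
- *Gaussian:* $Q=\lfloor n/K\rfloor$, $\theta=\max(1-\rho,\varepsilon)^{-1/2}$, $t=(1-\varepsilon)\sqrt\theta\lambda$ and $b=0$.

Let $\hat x$ be an $L$-sparse estimator of finite regret, with support $S$. We claim that

$$E|S\cap T|=o(K).\tag{4.1}$$

Fix a block $J$ and condition on the spikes in the other blocks. If its own spike is $i$, then $y$ has law $P_i=\mathcal N(y_*+td_i,\theta I)$ for a fixed $y_*$. Let $P_0=\mathcal N(y_*,\theta I)$. Under $P_i$, the variable $\log(dP_i/dP_0)$ is normal with mean $t^2/(2\theta)\sim(1-\varepsilon)^2\log Q$ and variance $t^2/\theta$. So it exceeds $(1-\varepsilon)\log Q$ with probability $o(1)$. For the events $F_i=\{i\in S,\ |S\cap J|\le Q^{\varepsilon/2}\}$ this gives

$$\frac1Q\sum_{i\in J}P_i(F_i)\le o(1)+Q^{-\varepsilon}\sum_{i\in J}P_0(F_i)\le o(1)+Q^{-\varepsilon/2}.$$

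At most $LQ^{-\varepsilon/2}=o(K)$ blocks contain more than $Q^{\varepsilon/2}$ indices of $S$. This proves (4.1).

We now compare the energy captured by the oracle and by the estimator. The $K$-sparse vector $(b+t)\mathbf 1_T$ shows that

$$E\big[\|y_0\|^2-M_K(y_0)\big]\ge2Kb(b+t)+(t^2-b^2)E\|D\mathbf 1_T\|^2\ge(1-\delta)K(b+t)^2.$$

For the estimator, put

$$\bar y=E[y_0\mid y,T]=bf+tD\mathbf 1_T+(1-1/\theta)(w+e).$$

Then

$$E\big[\|y_0\|^2-\|y_0-D\hat x\|^2\big]=E\big[2\langle\bar y,D\hat x\rangle-\|D\hat x\|^2\big]\le\frac{E\|D_S^T\bar y\|^2}{1-\delta}.$$

We have $\|D_S^Tf\|\le\sqrt L$ and $\|D_S^TD\mathbf 1_T\|\le|S\cap T|^{1/2}+\delta\sqrt K$. Apply (4.1), and apply (2.3) to the standard Gaussian vector $(w+e)/\sqrt\theta$. Minkowski's inequality yields

$$R(\hat x)\ge(1-\delta)K(b+t)^2-\frac{L}{1-\delta}\Big(b+\frac{\theta-1}{\sqrt\theta}\lambda+o(t)\Big)^2.\tag{4.2}$$

In the flat setting, $K(b+t)^2-Lb^2=Kt^2/(1-\rho)$. By (2.2), the other terms of (4.2) are of smaller order.

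In the Gaussian setting $\theta\le\varepsilon^{-1/2}$, so the right side of (4.2) is at least

$$L\lambda^2\big(2-(1-\rho)\theta-1/\theta-2\sqrt\varepsilon-o(1)\big).$$

Here $(1-\rho)\theta\le1/\theta\le\sqrt{1-\rho}+\sqrt\varepsilon$. Finally, $L(1-\sqrt{1-\rho})=K/(1+\sqrt{1-\rho})$. Letting $\varepsilon\to0$ in both settings completes the proof. □

**Corollary 4.3** *Assume (2.2) and $\lambda_N\sim\lambda$, as is the case whenever $n=O(m)$. Then every pursuit output satisfies*

$$R(\eta_{\lambda,\lambda}(x))\sim R^*\sim\frac{KL}{L-K}\lambda^2 .$$

*If $D$ is orthonormal, then without shrinkage $R(x)\sim\frac{L^2}{L-K}\lambda^2$.*

*Proof:* Theorems 3.1 and 4.2 give everything except the lower bound on $R(x)$. For this, take $D=I$, so that $x=[y]_L$ by Lemma 3.2. In the flat setting the excess error equals

$$\frac{Kt^2}{1-\rho}-(2bt+t^2)|S\cap T|+\|e_S\|^2.$$

With probability tending to one, at least $L$ entries of $e$ exceed $t$. Then all selected entries have $|y_i|\ge b+t$, so $|e_i|\ge t$ on $S\setminus T$. By (4.1), the expected excess is at least $(1-o(1))t^2\big(K/(1-\rho)+L\big)$. The last factor equals $L^2/(L-K)$. Let $\varepsilon\to0$. □

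So in an orthonormal basis the unmodified algorithms are best run with $L=2K$, where their regret is $8K\log(n/K)$. Soft thresholding halves it.

## 5. RANDOM DICTIONARIES

If $\lambda_N/\lambda$ stays away from one, the bounds above do not meet. We now show that the lower bound is the true value for the normalized Gaussian dictionaries used in the experiments of [1]. Define

$$\Phi=K\max\left\{\frac{\lambda_m^2}{1-\rho},\ \frac{2\lambda^2}{1+\sqrt{1-\rho}}\right\}.$$

**Theorem 5.1** *Fix $\rho\in(0,1)$ and $c_0>0$, and let $n\to\infty$ with $Kn^{c_0}\le m\le n$. Draw the atoms independently and uniformly from the unit sphere. With probability tending to one, the dictionary is such that every pursuit output satisfies*

$$R(\eta_{\lambda,\lambda_m}(x))\sim R^*\sim\Phi.$$

The supremum in $R$ is taken after $D$ is drawn, so the signal may depend on the dictionary.

*Proof:* Constants in this proof may depend on $\rho$ and $c_0$. We use two properties that hold with probability tending to one.

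First, $D$ has rank $m$ and $\delta\le C\sqrt{L\log n/m}$, by the standard RIP bound for Gaussian matrices [17]. In particular $\delta\lambda^2\to0$, and Theorem 4.2 gives $R^*\ge(1-o(1))\Phi$.

Second, let $\pi(w,t)=P(|\langle d,w\rangle|\ge t)$ for a uniform unit vector $d$. Simultaneously for all $w$ and $t$,

$$\tfrac12n\pi(w,t)-Cm\log n\le\#\{i:|\langle d_i,w\rangle|\ge t\}\le2n\pi(w,t)+Cm\log n.\tag{5.1}$$

This follows from the relative Vapnik–Chervonenkis inequalities [18]. They state that, for a class of sets of VC dimension $V$, with probability at least $1-1/n$ all true and empirical probabilities obey $|P-P_n|^2\le C\max(P,P_n)V\log n/n$. Our sets are unions of two half-spaces, so $V=O(m)$.

For $\|w\|=\sqrt m$, the spherical cap bound gives $\pi(w,t)\le2e^{-t^2/2}$. Writing $d$ as a normalized Gaussian vector and using $\lambda^2=o(m)$ gives $\pi(w,t)\ge e^{-t^2/2-o(\lambda^2)}$ for $0\le t\le\lambda$.

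Take any sequence of dictionaries with these two properties, and any signals $y_0$. It suffices to prove $E\Delta\le(1+o(1))\Phi$ along a subsequence. Put $s=\|y_0-Dz\|/\sqrt m$. We may assume $s\to s_*\in[0,\infty]$ and $\lambda_m/\lambda\to\gamma\in(0,1]$.

*Step 1: reduction to $\xi$.* On the positive axis, $\eta=\eta_{\lambda,\lambda_m}$ is the minimum of $(\tau-\lambda_m)_+$ and $(\tau-\lambda^2/\tau)_+$. Maximizing separately for the two functions, at $\tau=\lambda_m/(1-\rho)$ and at $\tau^2=\lambda^2/\sqrt{1-\rho}$, gives

$$\sup_{\tau\ge0}\{K\tau^2-L\eta(\tau)^2\}=\Phi.\tag{5.2}$$

By (3.7) and (2.3), $\Delta\le C(L\lambda^2+\zeta^2)$. So events of vanishing probability contribute at most $o(K\lambda^2)$ to $E\Delta$. One such event is $\zeta>\sqrt L\lambda$. Outside it, (3.7) shows that $\Delta\le0$ except on

$$\mathcal E=\{\zeta\le\sqrt L\lambda,\ \ A+B\le C\sqrt L\lambda\}.$$

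On $\mathcal E$ we have $\|g_T\|,\xi\le3\sqrt L\lambda$, and (3.6) and (5.2) give

$$\Delta\le\Phi+C\sqrt L\lambda(\|g_T\|+\xi)+o(K\lambda^2).$$

Since $\Phi\ge K\lambda^2$, it remains to show that $\xi\mathbf 1_{\mathcal E}=o(\sqrt K\lambda)$ in probability.

*Step 2: typical indices.* Fix a small $\varepsilon>0$. On $\mathcal E$ we have $\|p\|_{(L)}=o(\sqrt L\lambda)$, so only $o(K)$ indices have $|p_i|>\varepsilon\lambda$.

Put $\alpha_i=|h_i|/(s\lambda)$, with $\alpha_i=0$ if $s=0$, and put $\beta_i=|g_i|/\lambda$. The $\alpha_i$ do not depend on the noise. By (5.1),

$$\#\{i:\alpha_i\ge\alpha\}\le K\exp\Big\{\tfrac{\lambda^2}2\big(\max(1-\alpha^2,\gamma^2)+o(1)\big)\Big\}.$$

Also $P(\beta_i\ge\beta)\le e^{-\beta^2\lambda^2/2}$. Group the indices by $\alpha_i^2$ into intervals of length $\varepsilon/2$, with one last group for $\alpha_i\ge1$. Summing over these finitely many groups, the expected number of indices that violate

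$$\beta_i^2\le\max(1-\alpha_i^2,\gamma^2)+\varepsilon\tag{5.3}$$

is $o(K)$.

Call $i$ typical if it satisfies (5.3) and $|p_i|\le\varepsilon\lambda$. By (2.3), the other indices contribute $o(\sqrt K\lambda)$ to $\xi\mathbf 1_{\mathcal E}$ in probability. If $\gamma=1$, typical indices have $|g_i|-\lambda_m\le(\varepsilon+o(1))\lambda$, and letting $\varepsilon\to0$ finishes the proof. Assume from now on that $\gamma<1$.

*Step 3: the selection level.* Suppose $s_*=\infty$, and choose $\alpha>0$ with $1-\alpha^2>\gamma^2$. By (5.1), at least $L$ indices have $|h_i|\ge\alpha s\lambda$. Then $A\ge\alpha s\sqrt L\lambda-W$, so $\mathcal E$ is eventually empty. We may therefore assume $s_*<\infty$, and we let constants depend on $s_*$. Define

$$\beta_*=\max\big(\gamma,(1+s_*^2)^{-1/2}\big),\qquad\alpha_*=\sqrt{1-\beta_*^2},\qquad F(\beta)=s_*\sqrt{1-\beta^2}+\beta.$$

Suppose $s_*>0$ and take $\varepsilon<\alpha_*$. The set $J=\{i:\alpha_i\ge\alpha_*-\varepsilon\}$ is disjoint from $T$. Since $1-(\alpha_*-\varepsilon)^2>\beta_*^2\ge\gamma^2$, (5.1) gives $|J|\ge Ke^{(\beta_*^2+\kappa)\lambda^2/2}$ for a fixed $\kappa>0$. Hence the expected number of $i\in J$ with

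$$\operatorname{sign}(h_i)g_i\ge\beta_*\lambda,\tag{5.4}$$

divided by $L$, tends to infinity.

Two distinct entries of $g$ have correlation at most $\delta$ in magnitude. Their joint density is thus at most $(2\pi)^{-1}(1-\delta^2)^{-1/2}e^{-(t_1^2+t_2^2)/(2+2\delta)}$. As $\delta\lambda^2\to0$, any two events (5.4) have joint probability at most $1+o(1)$ times the product of their probabilities. By Chebyshev's inequality, at least $2L$ of them occur with probability tending to one. On $\mathcal E$, at least $L$ of these indices also have $|p_i|\le\varepsilon\lambda$. Therefore

$$\min_{i\in S}|\tilde u_i|\ge\lambda\big(F(\beta_*)-C\varepsilon\big).\tag{5.5}$$

*Step 4: the shrinkage covers the selected noise.* Let $i\in S\setminus T$ be typical, with $|\tilde u_i|>\lambda$. We claim that, for large $n$,

$$\beta_i-\psi(\tilde u_i)/\lambda\le\omega(\varepsilon),$$

where $\omega$ does not depend on $i$ or $n$, and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

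If $\beta_i^2\le\gamma^2+\varepsilon$, this follows from $\psi\ge\lambda_m$. Otherwise (5.3) gives $\alpha_i^2+\beta_i^2\le1+\varepsilon$. By the Cauchy–Schwarz inequality,

$$|\tilde u_i|/\lambda\le s\alpha_i+\beta_i+\varepsilon\le\sqrt{1+s_*^2}+C\varepsilon,$$

and so $\psi(\tilde u_i)/\lambda\ge\beta_*-C\varepsilon$. If $s_*=0$, then $\beta_*=1$ and the claim follows.

If $s_*>0$, then (5.5) gives $s_*\alpha_i+\beta_i\ge F(\beta_*)-C\varepsilon$. The function $F$ is strictly decreasing on $[\beta_*,1]$. So every point of the unit disc with $s_*\alpha+\beta\ge F(\beta_*)$ has $\beta\le\beta_*$. By compactness, $(\beta_i-\beta_*)_+$ tends to zero uniformly with $\varepsilon$, which proves the claim.

The typical indices thus contribute at most $\omega(\varepsilon)\sqrt L\lambda$ to $\xi$. Let $\varepsilon\to0$. □

The two terms of $\Phi$ cross at

$$\frac{\log(m/K)}{\log(n/K)}=\frac{2(1-\rho)}{1+\sqrt{1-\rho}},$$

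which equals $2-\sqrt2$ for $L=2K$. Above this value the flat background is the hardest. Below it the Gaussian background is the hardest, and the regret is less than twice the minimax risk for exactly sparse signals. The table lists the limiting constants in units of that risk, $2\sigma^2K\log(n/K)$.

| $L/K$ | 1.01 | 1.25 | 2 | 4 |
|---|---|---|---|---|
| Pursuit without shrinkage, orthonormal $D$ | 102.01 | 6.25 | 4 | 5.33 |
| $R^*$, bounded redundancy | 101 | 5 | 2 | 1.33 |
| $R^*$, random $D$ below the transition | 1.82 | 1.38 | 1.17 | 1.07 |

The RIP alone cannot distinguish the last two rows. Replace each atom of a redundant random dictionary by $(\sqrt{1-\varepsilon^2}\,d_i,\varepsilon)\in\mathbb R^{m+1}$. This raises $\delta$ by at most $4L\varepsilon^2$, which can be made arbitrarily small. However, it makes $N=n$, so by Corollary 4.3 the regret returns to (1.1).

## 6. STAGEWISE ALGORITHMS WITH UNKNOWN CARDINALITY

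The iterates $x^\ell$ of StSP and StCoSaMP depend on neither $K$ nor $L$. A denoising guarantee for these algorithms was left open in [1]. We give one with factor one on the mismatch, choosing the iteration by a standard complexity penalty in place of the error budget.

**Theorem 6.1** *Let $\delta_{4L}\le c$ and $\operatorname{pen}(\ell)=C_*\ell\log(3n/\ell)$, where $C_*$ is a sufficiently large absolute constant. Let $\hat\ell$ minimize $\|y-Dx^\ell\|^2+\operatorname{pen}(\ell)$ over $1\le\ell\le L$. Then for every $y_0$,*

$$E\|Dx^{\hat\ell}-y_0\|^2\le\min_{1\le K\le L/2}\big\{M_K(y_0)+CK\log(3n/K)\big\}.$$

*Proof:* Fix $K$. Put $v^\ell=x^\ell-z$, $A_\ell=\|a\|_{(\ell)}$ and $W_\ell=\|g\|_{(\ell)}$. Let $\Delta_\ell$ be the excess error of $x^\ell$, and let

$$F_\ell=\|y-Dx^\ell\|^2-\|y-Dz\|^2=\|Dv^\ell\|^2-2\langle a,v^\ell\rangle=\Delta_\ell-2\langle g,v^\ell\rangle.$$

For $\ell\ge2K$, apply (3.2) and (3.7) with $\ell$ in place of $L$ and $\nu=0$. They give $\|v^\ell\|\le CA_\ell$ and $\Delta_\ell\le-cA_\ell^2+CW_\ell^2$. Consequently,

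$$F_\ell\le-cA_\ell^2+CW_\ell^2,\qquad\Delta_\ell-\tfrac12F_\ell\le C_1W_\ell^2,$$

where $C_1$ is absolute. With $Y=W_{2K}^2+\operatorname{pen}(2K)$, the choice of $\hat\ell$ implies

$$F_{\hat\ell}+\operatorname{pen}(\hat\ell)\le-cA_{2K}^2+CY.$$

If $\hat\ell\ge2K$, then $\Delta_{\hat\ell}\le CY+Z$, where $Z=\max_\ell\big(C_1W_\ell^2-\frac12\operatorname{pen}(\ell)\big)_+$.

If $\hat\ell<2K$, then $v^{\hat\ell}$ is $3K$-sparse, so $F_{\hat\ell}\ge\frac12\|v^{\hat\ell}\|^2-CA_{2K}^2$. Hence $\|v^{\hat\ell}\|\le C(A_{2K}+\sqrt Y)$, and

$$\Delta_{\hat\ell}\le-cA_{2K}^2+CY+CW_{2K}(A_{2K}+\sqrt Y)\le CY.$$

It remains to bound $EY$ and $EZ$. For $|J|=\ell$, the variable $\|g_J\|^2$ is at most twice a $\chi^2_\ell$ variable. Thus

$$Ee^{W_\ell^2/8}\le\binom n\ell2^{\ell/2}\le(3n/\ell)^{2\ell}.$$

Jensen's inequality gives $EY\le CK\log(3n/K)$. For $C_*\ge48C_1$, the bound $t_+\le e^t$ gives $EZ\le8C_1\sum_{\ell\ge1}3^{-\ell}\le C$. □

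## 7. CONCLUSION

We have determined the asymptotic cost of competing with the best $K$-term approximation of an arbitrary signal while using $L$ atoms, for nearly isometric dictionaries of bounded redundancy and for random dictionaries. These two cases give the largest and the smallest possible values under (2.2). In both, a greedy-like pursuit followed by a shrinkage is asymptotically minimax among all $L$-sparse estimators.

The exact constants require $\delta=o(1-\rho)$. The finite-sample guarantees hold under an RIP bound that we have not optimized, and that is more restrictive than those in [1]. The exact regret for a fixed $\delta$ remains open, as does its value for dictionaries between the two extremes. Our analysis does not cover stagewise IHT or the error-budget stopping rule.

## REFERENCES

[1] R. Giryes and M. Elad, "Denoising with greedy-like pursuit algorithms," in *Proc. EUSIPCO*, 2011.

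[2] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[3] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[5] D. L. Donoho, I. M. Johnstone, J. C. Hoch, and A. S. Stern, "Maximum entropy and the nearly black object," *J. Roy. Statist. Soc. B*, vol. 54, 1992.

[6] W. Su and E. J. Candès, "SLOPE is adaptive to unknown sparsity and asymptotically minimax," *Ann. Statist.*, vol. 44, 2016.

[7] Y. Guo, S. Ghosh, H. Weng, and A. Maleki, "A note on the minimax risk of sparse linear regression," arXiv:2405.05344, 2024.

[8] P. Rigollet and A. B. Tsybakov, "Exponential screening and optimal rates of sparse estimation," *Ann. Statist.*, vol. 39, 2011.

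[9] P. C. Bellec, G. Lecué, and A. B. Tsybakov, "Slope meets Lasso: Improved oracle bounds and optimality," *Ann. Statist.*, vol. 46, 2018.

[10] W. S. Lee, P. L. Bartlett, and R. C. Williamson, "The importance of convexity in learning with squared loss," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[11] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," in *Proc. NIPS*, 2007.

[12] S. Gaïffas and G. Lecué, "Hyper-sparse optimal aggregation," *J. Mach. Learn. Res.*, vol. 12, 2011.

[13] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NIPS*, 2014.

[14] H. Liu and R. F. Barber, "Between hard and soft thresholding: Optimal iterative thresholding algorithms," arXiv:1804.08841, 2018.

[15] L. Breiman, "Better subset regression using the nonnegative garrote," *Technometrics*, vol. 37, 1995.

[16] J.-L. Bouchot, S. Foucart, and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, 2016.

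[17] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013, Ch. 9.

[18] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005, Sec. 5.1.
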